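# Greedy Adversarial Attacks and Hidden Width, with Applications to Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lei et al. showed that word-substitution attacks on a concave recurrent network with one hidden unit define a submodular function, so that the greedy attack has approximation ratio $1-1/e$. We ask what the true ratio is, and how it depends on the number of hidden units and on their wiring. With one unit, greedy is exactly optimal. For wider networks we assume that each word has a replacement that is best for all units, since submodularity can fail otherwise. With $d$ independent units, the worst-case ratio tends to exactly $1-(1-1/d)^d$ as the budget grows. For an arbitrary nonnegative recurrent matrix, the ratio stays bounded above $1-1/e$ by a positive margin if and only if no walk in the graph of the matrix meets two distinct cycles. Along the way we prove that greedy achieves $1-(1-\frac1{2D})^{2D}$ on every deep submodular function given by a formula that reads each element at most $D$ times, whatever its size and depth. Here $2D$ cannot be replaced by any number below $2D-2$.

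## 1 Introduction

A word-substitution attack changes a few words of a document in order to raise a classifier's score for a target label. A standard method is greedy: make the most profitable single change, and repeat until $m$ words have been changed. Lei, Wu, Chen, Dimakis, Dhillon and Witbrock [1] gave this method a guarantee. They proved that the attack objective is monotone and submodular for a recurrent neural network (RNN) with one hidden unit, positive recurrent and output weights, and a non-decreasing concave activation. By [2], greedy then obtains at least the fraction

$$\rho(m)=1-\left(1-\frac1m\right)^m$$

of the optimal gain. This fraction decreases to $1-1/e$.

Two questions remain. One is whether $1-1/e$ is the right constant, since it is the worst case over all monotone submodular functions and a narrow network computes few of them. The other is what the restriction to a single hidden unit buys. Does the guarantee deteriorate as units are added, and does it matter how they are connected?

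We answer both questions. Our contributions are as follows.

For the network of [1], greedy loses nothing. Every prefix of a greedy run is an optimal attack of its size (Theorem 1).

For $d$ independent hidden units, the ratio is at least $\rho(d)-1/m$, and the constant $\rho(d)$ is best possible (Theorem 2). Thus the width takes the place of the budget in the classical formula. The result also applies to every sum of $d$ non-decreasing concave functions of nonnegative modular functions.

For formulas built from sums and concave gates that read each element at most $D$ times, the worst-case ratio lies between $\rho(2D)$ and $\rho(2D-2)$ (Theorem 3). It is therefore $1-\frac1e+\frac1{4eD}+O(D^{-2})$.

Finally, we classify all nonnegative recurrent matrices. Either the ratio exceeds $1-1/e$ by a margin independent of the text and the budget, or it equals $\rho(m)$ for every $m$ (Theorem 4). For invertible matrices we determine its limit exactly.

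| Invertible recurrent matrix $W\ge0$ | Worst-case ratio as $m\to\infty$ |
|---|---|
| one unit | $1$ |
| $d$ units, exactly $d$ nonzero entries | $1-(1-1/d)^d$ |
| $d$ units, more than $d$ nonzero entries | $1-1/e$ |

## 2 Related Work

Greedy substitution attacks appear in [3]. After the submodular analysis of [1], guarantees for more general classifiers were obtained through weak submodularity [4]. That work enlarges the class of models, whereas we ask for the exact ratio of a given architecture.

Greedy achieves $\rho(m)$ on every normalized monotone submodular function, and this is tight [2]. Better guarantees are known under bounded total curvature [5] and, with a different algorithm, for functions close to $M^\natural$-concave ones [6]. Curvature gives no uniform improvement here, because one saturating unit can already have curvature one.

Our objectives are deep submodular functions in the sense of Bilmes and Bai [7]. Relaxation and rounding can beat $1-1/e$ on such functions under conditions on the weights and the budget [8], and on concave coverage problems for particular activations [9, 10]. Our bounds concern plain greedy and depend only on the wiring. They hold for all nonnegative weights and all non-decreasing concave activations. We know of no earlier bound that beats $1-1/e$ uniformly for greedy on the classes in Theorems 2 and 3.

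Greedy is known to be optimal for well-layered maps [11], which include gross substitutes valuations, and for the recursive portfolio problems of Chade and Smith [12]. Theorem 1 is a result of this kind. Its functions need not be gross substitutes, since they include all budget-additive functions.

Our analysis charges the gains of greedy to the individual elements of an optimal solution. This idea goes back to Chvátal's analysis of set cover [13], and small sets are also known to help in maximum coverage [14]. In coverage, a set of size $D$ loses marginal value at most $D$ times. Under a concave gate, an element can lose marginal value at every step. Lemma 1 below is what overcomes this difference. Our worst-case examples adapt the classical tight instances for greedy [2, 15]. The new point is that they fit inside the prescribed architectures.

## 3 Preliminary

We write $f(B\mid S)=f(S\cup B)-f(S)$, $z_+=\max(z,0)$, and $p(B)=\sum_{o\in B}p_o$ for a vector $p$. When a set $S$ is understood, $\chi_i$ is $1$ if $i\in S$ and $0$ otherwise.

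**Network.** A text $x_1,\dots,x_n$ with word embedding $V$ produces input vectors $v_i=MV(x_i)+b\in\mathbb R^d$. From a fixed state $h_0$, the network computes

$$h_i=\phi(Wh_{i-1}+v_i),\qquad C=y^\top h_n .$$

Here $W$ and $y$ are entrywise nonnegative. The activation $\phi:\mathbb R\to\mathbb R$ is non-decreasing and concave, and acts coordinatewise. The case $d=1$ is the model of [1, Theorem 2].

**Replacements.** Each position has finitely many candidate words, including the original one. We assume that one candidate is *dominant*: its input vector $v_i+a_i$ is coordinatewise at least that of every other candidate. In particular, $a_i\ge0$.

**Graph of $W$.** The vertices are the $d$ units, with an edge $j'\to j$ when $W_{jj'}>0$. A *cycle* is a simple directed cycle, possibly a loop. The matrix is *monomial* if every row and every column has exactly one nonzero entry. A positive diagonal matrix, which describes $d$ independent units, is an example.

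**Formulas.** A *gate* is a continuous, non-decreasing, concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. A *formula* is a rooted tree. Each leaf computes $a\chi_i$ for some element $i$ and some $a\ge0$. Each internal node either adds its two children or applies a gate to its only child.

A formula is *read-$D$* if each element labels at most $D$ leaves. A *chain* is a read-once formula in which every addition has a leaf as one of its children. Every formula computes a monotone submodular function that vanishes at $\emptyset$, because sums and gates preserve these properties [7, Theorem 5.4].

### 3.1 Problem Setup

Let $f(S)$ be the largest increase of $C$ obtainable by replacing words at positions in $S$. This is the set function of [1] minus its value at $\emptyset$. By monotonicity, it is attained by using the dominant candidate at every position of $S$.

Given a budget $m\le n$, greedy starts from $S_0=\emptyset$. It sets $S_t=S_{t-1}\cup\{s_t\}$, where $s_t\notin S_{t-1}$ maximizes the gain $\delta_t=f(s_t\mid S_{t-1})$. Ties are broken arbitrarily. We fix an optimal set $O$ with $|O|=m$.

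**Problem 1.** Determine $\gamma(W,m)$, the infimum of $f(S_m)/f(O)$ over all greedy runs on all instances with recurrent matrix $W$, budget $m$ and $f(O)>0$. The text, its length, the candidates, the embedding, the activation and the remaining weights may all vary.

**Remark 1.** Dominance is automatic for $d=1$. For any $d$, it holds when each position has one replacement and that replacement lowers no input coordinate. Without dominance, submodularity can fail for two independent units. Suppose the score is $\min(z_1,2)+z_2$, where $z$ is the sum of the input increments. Let position 1 offer $(2,0)$ or $(0,1)$, and let positions 2 and 3 offer $(1,0)$. Then $f(\{1\})=f(\{1,2\})=f(\{1,3\})=2$, but $f(\{1,2,3\})=3$.

## 4 Theoretical Analysis

We begin by translating networks into formulas. Let $N_k$ be the number of walks with $k$ edges in the graph of $W$, and put $D(W)=\sup_{k\ge0}N_k$.

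**Proposition 1.** If $D(W)<\infty$, then $f$ has a read-$D(W)$ formula. If $W$ is monomial, then $f$ is a sum of $d$ chains.

Complete proofs of all statements are in the appendix.

### 4.1 Dividing the Remaining Value among Optimal Elements

The classical analysis tracks only the gap $f(O)-f(S_t)$. We divide this gap into *residuals*, one for each element of $O$. For a read-once formula, this can be done so that almost every residual that changes drops straight to zero.

**Lemma 1.** Let $g$ be computed by a read-once formula. Let $O$ be any set, and let $\emptyset=S_0\subseteq\dots\subseteq S_T$ be any sets with $|S_t\setminus S_{t-1}|\le1$. There are vectors $p^0\ge p^1\ge\dots\ge p^T\ge0$ in $\mathbb R^O$ such that, for every $t$:

- **(a)** $p^t(B)\le g(B\mid S_t)$ for all $B\subseteq O$;
- **(b)** $p^t(O)=(g(O)-g(S_t))_+$;
- **(c)** if $t\ge1$, at most one $o$ satisfies $0<p^t_o<p^{t-1}_o$.

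If the formula is a chain, the vectors can also be chosen so that

- **(d)** at most one $o$ satisfies $0<p^t_o<p^0_o$.

The sets $S_t$ need not be greedy for $g$. We can therefore apply the lemma to each summand of a larger objective.

### 4.2 One Hidden Unit

**Theorem 1.** If $f$ has a read-once formula, then every greedy run is optimal for every budget. In particular, $\gamma(W,m)=1$ when $d=1$.

The reason is short. A greedy step gains at least as much as any residual, so by (b) and (c) it sends some residual to zero. There are only $m$ residuals.

The theorem holds under the hypotheses of [1, Theorem 2], with any number of candidates per word.

### 4.3 Independent Hidden Units

**Theorem 2.** Let $d\ge2$. If $f$ is a sum of $d$ chains, then every greedy run satisfies

$$f(S_m)\ge\Big(\rho(d)-\frac1m\Big)f(O).$$

For every monomial $d\times d$ matrix $W\ge0$,

$$\rho(d)-\frac1m\ \le\ \gamma(W,m)\ \le\ \rho(d)+\frac{m\bmod d}{m}.$$

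To see where $d$ enters, add up the residuals of an element in the $d$ chains. By (d), at any time all but $d$ elements have each of their residuals either intact or zero. Outside its exceptional times, an element's total residual therefore takes at most $d$ positive values. The classical worst case needs $m$ values, and the proof converts this shortage into a better ratio.

**Remark 2.** The chains may read the positions in different orders, so the guarantee also covers bidirectional networks with independent units. In this generality the error term cannot be deleted. Appendix A.5 gives sums of two chains with $m=3$ whose ratio tends to $11/15<\rho(2)$.

### 4.4 Formulas with Few Reads

**Theorem 3.** If $f$ has a read-$D$ formula, then every greedy run satisfies

$$f(S_m)\ge\rho(2D)\,f(O)$$

for every $m$. For each $D\ge2$, there is a read-$D$ formula with a greedy run of ratio $\rho(2D-2)$.

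Here we attach residuals to leaves. At most $Dm$ of them drop to zero, and by (c) there are fewer than $Dm$ other drops. So the total residual of an optimal element takes at most $2D$ positive values on average.

The theorem covers every feature-based function $\sum_j\psi_j(\sum_{i\in S}a_{ij})$ in which each element has at most $D$ nonzero features. The total number of features is unrestricted. It also supplements Theorem 2 with the bound $\rho(2d)$, which has no error term.

### 4.5 Arbitrary Recurrent Matrices

**Theorem 4.** Let $W$ be a nonnegative square matrix.

1. If no walk in its graph meets two distinct cycles, then $D(W)<\infty$, and $\gamma(W,m)\ge\rho(2D(W))>1-1/e$ for all $m$.
2. Otherwise, $\gamma(W,m)=\rho(m)$ for all $m$.

For part 2, we use the unattacked text to saturate chosen units at chosen times. This leaves a subnetwork that records how much of $O$ has been selected and then reads that number $m$ times. Two connected cycles are enough to do this, whatever their weights.

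**Corollary 1.** For an invertible $d\times d$ matrix $W\ge0$,

$$\lim_{m\to\infty}\gamma(W,m)=\begin{cases}1-(1-1/d)^d&\text{if $W$ is monomial,}\\ 1-1/e&\text{otherwise.}\end{cases}$$

For example, for $W=\begin{pmatrix}1&0\\ \varepsilon&1\end{pmatrix}$ the limit is $3/4$ at $\varepsilon=0$, and it is $1-1/e$ for every $\varepsilon>0$.

## 5 Conclusion

On concave recurrent networks, the quality of the greedy attack is governed by the wiring. Greedy is exact for one unit and has limiting ratio $1-(1-1/d)^d$ for $d$ independent units. It falls to the general submodular bound as soon as one cycle of units can feed another. These are worst-case results for the concave model, and they make no claim about LSTMs or non-concave activations. The exact constant between $\rho(2D)$ and $\rho(2D-2)$ remains open, as does the exact ratio for independent units at a finite budget.

## Appendix A: Proofs

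### A.1 Proof of Proposition 1

Unroll the network into nodes $(i,j)$, where $i$ is a position, also called a *layer*, and $j$ is a unit. Let $\bar z_{ij}$ be the pre-activation of this node on the unattacked text. Then

$$\psi_{ij}(z)=\phi(\bar z_{ij}+z)-\phi(\bar z_{ij})$$

is a gate. The increases $\eta_{ij}$ of the hidden values caused by attacking $S$ satisfy $\eta_0=0$ and

$$\eta_{ij}=\psi_{ij}\Big(\sum_{j'}W_{jj'}\eta_{i-1,j'}+a_{ij}\chi_i\Big),\qquad f(S)=y^\top\eta_n. \tag{1}$$

Expand (1) recursively, omitting terms with $W_{jj'}=0$. Multiplication by a nonnegative constant is a gate, so the result is a formula. Position $i$ labels one leaf for each path from layer $i$ to layer $n$, and there are $N_{n-i}$ such paths. If $W$ is monomial, the unrolled network consists of $d$ disjoint paths, each of which gives a chain. ∎

Our examples use the following converse.

**Lemma 2.** Fix nonnegative $W$, $y$ and $a_1,\dots,a_n$. Assign to each node either a *slope* gate $z\mapsto\lambda z$ with $\lambda\ge1$, or a *cap* gate $z\mapsto\min(z,c)$ with $c\ge0$. Then the function defined by (1) is the attack function of a network with matrix $W$ and a single activation $\phi$.

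*Proof.* Choose $R>0$ larger than every cap and every gate input that occurs in (1). Let $\phi$ be continuous and piecewise linear, constant on $[0,\infty)$, and of slope $1$ on $[-R,0]$. Moving further left, give it each required slope $\lambda>1$, in increasing order, on an interval of length $R$. Extend the last piece to $-\infty$. This function is non-decreasing and concave.

The choice $\bar z_{ij}=-c$ produces the cap $c$. The left endpoint of the interval with slope $\lambda$ produces $z\mapsto\lambda z$ on $[0,R]$. Any prescribed values $\bar z_i$ are obtained by choosing $v_i=\bar z_i-Wh_{i-1}$ successively. Finally, take $M=I$ and $b=0$, and give position $i$ its own word and replacement, with embeddings $v_i$ and $v_i+a_i$. ∎

### A.2 Proof of Lemma 1

We use induction on the formula. Note that (d) implies (c). Also, (a) forces $p_o^t=0$ whenever $o$ does not occur in the formula.

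**Leaf.** Let $g=a\chi_i$. Set $p_i^t=a$ if $i\in O\setminus S_t$, and set all other entries to zero. Properties (a)–(d) hold.

**Gate.** Let $g=\psi\circ g_1$, and let $q^t$ be the vectors for $g_1$. Put $A=g_1(O)$, $G_t=g_1(S_t)$ and $q^{T+1}=0$.

Cut $[0,A)$ from left to right into half-open intervals $I_1,\dots,I_{T+1}$, where $I_s$ has length $q^{s-1}(O)-q^s(O)$. Cut each $I_s$ into intervals $I_{s,o}$ of length $q_o^{s-1}-q_o^s$. The set

$$E_o^t=\bigcup_{s>t}I_{s,o}$$

has measure $q_o^t$. By (b) for $q$, the sets $E_o^t$ with $o\in O$ partition $[\min(G_t,A),A)$. Define

$$p_o^t=\int_{E_o^t}\psi'(z)\,dz .$$

These vectors are nonnegative and non-increasing in $t$. Their sums are

$$p^t(O)=\psi(A)-\psi(\min(G_t,A))=(g(O)-g(S_t))_+,$$

which is (b).

For $B\subseteq O$, the set $\bigcup_{o\in B}E_o^t$ lies in $[G_t,\infty)$ and has measure at most $g_1(B\mid S_t)$. Since $\psi'$ is nonnegative and non-increasing,

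$$p^t(B)\le\psi\big(G_t+g_1(B\mid S_t)\big)-\psi(G_t)=g(B\mid S_t).$$

This is (a). For $s<t$, the inequalities $0<p_o^t<p_o^s$ imply $0<q_o^t<q_o^s$. Hence (c) is inherited from $q$, and so is (d) when it applies.

**Sum.** Let $g=g_1+g_2$, and now put $G_t=g(S_t)$. Let $q^t$ be the sum of the vectors for $g_1$ and $g_2$. The two subformulas read disjoint sets of elements. Thus $q$ satisfies (a), and (b) for the two children gives

$$q^0(O)=g(O),\qquad q^{t-1}(O)-q^t(O)\le G_t-G_{t-1}. \tag{2}$$

At each step, at most one child changes value. The vector of a child that keeps its value is unchanged, by (b) and monotonicity in $t$. So $q$ satisfies (c). If the formula is a chain, one child is a leaf, whose residual is always intact or zero. In that case $q$ also satisfies (d).

It remains to restore (b). Set $p^0=q^0$. Suppose $p^{t-1}\le q^{t-1}$ has been constructed and satisfies (b). Take the coordinatewise minimum

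$$\tilde p=\min(p^{t-1},q^t).$$

Then $p^{t-1}-\tilde p\le q^{t-1}-q^t$. By (2) and $\tilde p\ge0$, we have $\tilde p(O)\ge(g(O)-G_t)_+$.

Now *trim* $\tilde p$: lower its coordinates one at a time, taking each to zero before starting the next, and stop when the sum equals $(g(O)-G_t)_+$. Call the result $p^t$. For any trimming order, $0\le p^t\le\min(p^{t-1},q^t)$, and (a) and (b) hold. We choose the order as follows.

*General formulas.* If $0<\tilde p_o<p_o^{t-1}$, then $0<q_o^t<q_o^{t-1}$. There is at most one such $o$, and we trim it first. If it stays positive, no other coordinate is trimmed. If it reaches zero or does not exist, trimming leaves at most one coordinate lowered but positive. This proves (c).

*Chains.* Let $t_o$ be the first $t$ with $q_o^t<q_o^0$, or $\infty$ if there is none. At every step, trim in one fixed order in which $t_o$ is non-decreasing.

Suppose $0<p_o^t<p_o^0$. Then $o$ was lowered at some step $s\le t$. If it was lowered by trimming, all its predecessors in the order were already zero. If it was lowered by taking the minimum, then $0<q_o^s<q_o^0$. Every predecessor $o'$ has $t_{o'}\le t_o\le s$, so $q_{o'}^s<q_{o'}^0$. Property (d) for $q$ then forces $q_{o'}^s=0$, and hence $p_{o'}^t=0$.

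In both cases, $o$ is the first positive coordinate of $p^t$ in the fixed order. It is therefore unique, which proves (d). ∎

### A.3 Proof of Theorem 1

Apply Lemma 1 to $f$, the optimal set $O$ and the greedy sets $S_0,\dots,S_m$. Suppose that $f(S_m)<f(O)$. By (b), every $p^t$ is nonzero and

$$p^{t-1}(O)-p^t(O)=\delta_t.$$

By (a) and the greedy rule, $p_o^{t-1}\le f(o\mid S_{t-1})\le\delta_t$ for all $o$.

Suppose no positive coordinate drops to zero at step $t$. By (c), at most one coordinate changes, and it changes by less than its value. The total decrease is then less than $\max_o p_o^{t-1}\le\delta_t$, which is impossible.

So each of the $m$ steps sends a new coordinate to zero. Since $|O|=m$, this gives $p^m=0$, a contradiction. For $d=1$ we have $D(W)=1$, so Proposition 1 gives the last assertion. ∎

### A.4 From Residuals to Approximation Ratios

By submodularity, $\delta_1\ge\dots\ge\delta_m$. If $\delta_m=0$, then

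$$f(O)\le f(S_{m-1})+\sum_{o\in O}f(o\mid S_{m-1})=f(S_{m-1}),$$

and greedy is optimal. In proving the guarantees of Theorems 2 and 3, we may therefore rescale $f$ so that $\delta_m=1$.

Suppose we have numbers $P_o(t)\ge0$, for $o\in O$ and $0\le t<m$, such that

$$P_o(t)\le\delta_{t+1},\qquad \sum_{o\in O}P_o(t)\ge f(O)-f(S_t). \tag{3}$$

We index the run by the logarithm of its current gain. For $\xi\ge0$, let $\tau(\xi)\le m-1$ be the number of steps with $\delta_t>e^\xi$, and put $Q_o(\xi)=P_o(\tau(\xi))$. Then

$$Q_o(\xi)\le\delta_{\tau(\xi)+1}\le e^\xi. \tag{4}$$

For $L>0$ and $0<\theta<1$, define

$$J_o=\int_0^LQ_o(\xi)e^{-\xi}\,d\xi,\qquad c_\theta=1-\theta+\theta\ln\theta .$$

**Lemma 3.**

1. If $\sum_oJ_o\le m$, then $f(S_m)\ge(1-e^{-L})f(O)$.
2. We have $c_\theta\ge0$. If $Q_o$ is constant on a set $E\subseteq[0,L]$ of measure $|E|$, then $\int_EQ_o(\xi)e^{-\xi}\,d\xi\le\theta|E|+c_\theta$.

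*Proof.* The gain $\delta_t$ contributes to $f(S_{\tau(\xi)})$ exactly when $\xi<\ln\delta_t$. Therefore

$$\int_0^\infty f(S_{\tau(\xi)})e^{-\xi}\,d\xi=\sum_{t=1}^m\delta_t\Big(1-\frac1{\delta_t}\Big)=f(S_m)-m .$$

Integrate $f(O)\le f(S_{\tau(\xi)})+\sum_oQ_o(\xi)$ against $e^{-\xi}$ over $[0,L]$. This gives

$$(1-e^{-L})f(O)\le f(S_m)-m+\sum_oJ_o,$$

which proves part 1.

For part 2, the tangent to $1-e^{-z}$ at $z=\ln(1/\theta)$ gives $1-e^{-z}\le\theta z+c_\theta$ for all $z$. Taking $z=0$ shows that $c_\theta\ge0$. If $E$ is nonempty, let $\xi_0=\inf E$. By (4), the value of $Q_o$ on $E$ is at most $e^{\xi_0}$. Also $\int_Ee^{-\xi}\,d\xi\le e^{-\xi_0}(1-e^{-|E|})$. So the integral in question is at most $1-e^{-|E|}\le\theta|E|+c_\theta$. ∎

We will use the identity

$$\theta L_k+kc_\theta=1\qquad\text{for }\ \theta=1-\frac1k,\quad L_k=k\ln\frac1\theta,\quad k\ge2. \tag{5}$$

Note that $1-e^{-L_k}=\rho(k)$.

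### A.5 Proof of Theorem 2 and Remark 2

**The guarantee.** Write $f=g_1+\dots+g_d$, where each $g_j$ is a chain. Apply Lemma 1 to each $g_j$ along the greedy run for $f$, obtaining residuals $p_{j,o}^t$. By (a) and (b), the sums $P_o(t)=\sum_jp_{j,o}^t$ satisfy (3).

Call $o$ *split* at time $t$ if $0<p_{j,o}^t<p_{j,o}^0$ for some $j$. By (d), at most $d$ elements are split at any time. Let $\kappa_o$ be the measure of the set of $\xi\in[0,L]$ for which $o$ is split at time $\tau(\xi)$. Then

$$\sum_o\kappa_o\le dL .$$

When $o$ is not split, $P_o(t)$ is the sum of $p_{j,o}^0$ over the set $\{j:p_{j,o}^t>0\}$. This subset of $\{1,\dots,d\}$ only shrinks with $t$. So $P_o$ takes at most $d$ positive values at the times when $o$ is not split.

Let $\theta=1-1/d$. Use (4) where $o$ is split, and use Lemma 3(2) on the at most $d$ positive level sets elsewhere. We obtain

$$J_o\le\kappa_o+\theta(L-\kappa_o)+dc_\theta=\theta L+dc_\theta+\frac{\kappa_o}{d}.$$

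Summing over $o$ and using (5),

$$\sum_oJ_o\le m-m\theta(L_d-L)+L .$$

Choose $L=m\theta L_d/(m\theta+1)$, so that $L_d-L=L/(m\theta)$. The right side then equals $m$, and Lemma 3(1) gives the ratio $1-e^{-L}$. Finally,

$$\rho(d)-(1-e^{-L})=e^{-L}\big(1-e^{-L/(m\theta)}\big)\le\frac{Le^{-L}}{m\theta}\le\frac{2}{em}<\frac1m .$$

With Proposition 1, this also proves the lower bound on $\gamma(W,m)$.

**The upper bound.** The bound is trivial for $m<d$. Otherwise write $m=qd+r$ with $q\ge1$ and $0\le r<d$. We assign a vector in $\mathbb R^d$ to each position, let $z$ be the sum of the vectors of the positions in $S$, and define

$$f(S)=\sum_{j=1}^{d-1}\min\big(z_j,\,q\theta^{j-1}\big)+z_d .$$

Lemma 2 realizes any such function with the given monomial $W$. Use the $d$ disjoint paths as the coordinates, with caps only in the last layer and identity gates elsewhere. Divide each increment by the product of the weights on the rest of its path.

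Take $m$ *good* positions, each with the vector

$$\Big(\frac1d,\frac\theta d,\dots,\frac{\theta^{d-2}}d,\ \theta^{d-1}\Big).$$

Coordinates $j,\dots,d$ of this vector sum to $\theta^{j-1}$. For each $j<d$, add $q$ *decoys of type $j$*, each with $\theta^{j-1}$ in coordinate $j$ and zero elsewhere.

Once all decoys of types below $j$ have been selected, coordinates $1,\dots,j-1$ are saturated, and no position gains more than $\theta^{j-1}$. Each decoy of type $j$ gains exactly this amount. So greedy may select all the decoys in order of type, followed by $q+r$ good positions that gain $\theta^{d-1}$ each. Its value is

$$q\sum_{j=1}^d\theta^{j-1}+r\theta^{d-1}=qd\,\rho(d)+r\theta^{d-1}.$$

The $m$ good positions have value $qd+r\theta^{d-1}$. Since $r\theta^{d-1}/(qd+r\theta^{d-1})\le r/m$, the ratio is at most $\rho(d)+r/m$. ∎

**The example in Remark 2.** For $0<\varepsilon<1/12$, let $\psi(z)=\min(z,\,3+\varepsilon(z-3))$. Let $f$ be the sum of the two chains

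$$g_1=\min\Big(8,\ \psi\big(3\chi_{o_2}+(3+\varepsilon^{-1})\chi_{s_1}\big)+2\chi_{s_2}+5\chi_{o_3}\Big),$$

$$g_2=\min\big(5,\ 5\chi_{o_1}+\chi_{s_1}+2\chi_{s_2}\big)+2\chi_{o_2}.$$

The marginal gains are as follows.

| Selected set | $s_1$ | $s_2$ | $o_1$ | $o_2$ | $o_3$ |
|---|---|---|---|---|---|
| $\emptyset$ | 5 | 4 | 5 | 5 | 5 |
| $\{s_1\}$ | – | 4 | 4 | $2+3\varepsilon$ | 4 |
| $\{s_1,s_2\}$ | – | – | 2 | $2+3\varepsilon$ | 2 |

With $m=3$, greedy may obtain $11+3\varepsilon$, while $f(\{o_1,o_2,o_3\})=15$.

### A.6 Proof of Theorem 3

**The guarantee.** Treat the leaves of the formula as distinct elements. This gives a read-once function $g$ with $f(S)=g(\Lambda(S))$, where $\Lambda(S)$ is the set of leaves labelled by elements of $S$.

Insert the leaves of $s_1$ one at a time, then those of $s_2$, and so on through $s_{m-1}$. There are at most $D(m-1)$ insertions. Apply Lemma 1 to this sequence and the set $\Lambda(O)$, which has at most $Dm$ leaves.

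Let $P_o(t)$ be the total residual of the leaves of $o$ after all of $\Lambda(S_t)$ has been inserted. Property (a), applied to the set of leaves of $o$, gives $P_o(t)\le f(o\mid S_t)\le\delta_{t+1}$. Together with (b), this proves (3).

Let $k_o$ be the number of distinct positive values among $P_o(0)\ge\dots\ge P_o(m-1)$. For each such value, consider the last time $t$ at which it is taken. One of the following events occurs:

- $t=m-1$, and some leaf of $o$ has a positive final residual;
- the residual of some leaf of $o$ drops to zero while the leaves of $s_{t+1}$ are inserted;
- the residual of some leaf of $o$ drops to a smaller positive value during those insertions.

Distinct pairs of an element and a value give distinct events. Each leaf accounts for at most one event of the first two kinds together. By (c), each insertion accounts for at most one event of the third kind. Hence

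$$\sum_ok_o\le Dm+D(m-1)\le2Dm .$$

Take $\theta=1-1/(2D)$ and $L=L_{2D}$. Lemma 3(2), applied to the positive level sets of $Q_o$, gives $J_o\le\theta L+k_oc_\theta$. By (5),

$$\sum_oJ_o\le m(\theta L+2Dc_\theta)=m .$$

Lemma 3(1) now gives the ratio $\rho(2D)$.

**The example.** Let $m=2D-2$ and $\theta=1-1/m$. We use the classical coverage instance with rows $1,\dots,m$ and columns $0,\dots,m$. Cell $(i,t)$ has weight $\theta^{t-1}/m$ for $t\ge1$, and cell $(i,0)$ has weight $\theta^m$. Element $o_i$ covers row $i$, and element $s_t$ covers column $t$ for $t\ge1$.

After $s_1,\dots,s_t$ have been selected, with $t<m$, each $o_i$ gains $\theta^t$. So does $s_{t+1}$, and later columns gain less. Greedy may therefore select the $m$ columns and obtain $m\rho(m)$. The rows cover the entire weight $m$.

It remains to find a read-$D$ formula. Assign cell $(i,t)$ to $o_i$ if $t=0$ or $i+t$ is even, and to $s_t$ otherwise. Let $B_x$ be the total weight assigned to element $x$. The covered part of this weight is

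$$\min\Big(B_x,\ B_x\chi_x+\sum_{x'}w_{xx'}\chi_{x'}\Big).$$

Here $x'$ ranges over the other elements that cover a cell assigned to $x$, and $w_{xx'}$ is the weight of that cell. The coverage function is the sum of these terms. Each element occurs in its own term and in $m/2$ others, so it is read $D$ times. ∎

### A.7 Proof of Theorem 4

**Part 1.** Suppose no walk meets two distinct cycles. Then every strongly connected component that contains an edge is a single cycle, and a walk visits at most one such component. It visits every other vertex at most once.

A walk that meets no cycle thus has at most $d$ vertices. Any other walk is determined by its length, its initial part through its first cycle vertex, and its part after leaving the cycle. Both parts have at most $d$ vertices. So $N_k$ is bounded independently of $k$. Proposition 1 and Theorem 3 complete the proof of part 1.

**Part 2.** We have $\gamma(W,m)\ge\rho(m)$ by [2], and equality is trivial for $m=1$. Let $m\ge2$ and $\theta=1-1/m$.

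We construct an instance through Lemma 2 by specifying a set of *active* nodes. All other nodes get the cap $0$ and so contribute nothing. Unless stated otherwise, active nodes have identity gates and all increments are zero. Only $2m$ positions will have nonzero increments: a set $O=\{o_1,\dots,o_m\}$ and decoys $s_1,\dots,s_m$. Write

$$\omega=|S\cap O|/m.$$

*Case A: some strongly connected component $K$ contains an edge and is not a cycle.*

Some vertex of $K$ has two out-neighbors in $K$. It therefore lies on two closed walks that begin with different edges. Concatenating them in the two possible orders gives distinct walks with the same length and endpoints.

Among all pairs of distinct walks in $K$ with the same length and endpoints, choose a shortest pair

$$(u_0,\dots,u_k),\qquad(u'_0,\dots,u'_k),\qquad u_0=u'_0,\quad u_k=u'_k.$$

Then $k\ge2$, and minimality gives $u_i\ne u'_i$ for $0<i<k$. There is also no edge $u_i\to u'_{i+1}$ or $u'_i\to u_{i+1}$ for $1\le i\le k-2$, since it would give a shorter pair. So when the two walks are placed in consecutive layers, they form two branches that interact only at their ends. Call this a *diamond*. Let $w$ and $w'$ be the products of the weights on the two branches, named so that $w\le w'$.

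First activate a walk in $K$ with $m$ vertices that ends at $u_0$. Its layers are the positions $o_1,\dots,o_m$. Scale their increments so that its last node has value $\omega$. Then activate $m$ diamonds in sequence, the first starting at that node. Join consecutive diamonds by a walk from $u_k$ to $u_0$, possibly of length zero.

Inductively, the value entering diamond $t$ is $Z\zeta$, where $Z>0$ is a constant and $\zeta\in[0,1]$ depends on $S$. Initially $Z=1$ and $\zeta=\omega$. Let $s_t$ be the layer containing $u_1$ and $u'_1$. Give $u_1$ the slope $(m-1)w'/w\ge1$. Give $u'_1$ an increment and a cap, both equal to $W_{u'_1u_0}Z$. The value leaving the diamond is

$$mw'Z\left[\theta\zeta+\frac1m\min(\zeta+\chi_{s_t},1)\right].$$

Take the bracket as the new $\zeta$. It equals $\zeta$ if $s_t\notin S$, and $1-\theta(1-\zeta)$ if $s_t\in S$. The joining walks only change the constant $Z$. Scaling the output weight gives

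$$f(S)=1-(1-\omega)\,\theta^{|S\cap\{s_1,\dots,s_m\}|}.$$

After $t$ decoys have been selected, every $o_i$ and every remaining decoy gains $\theta^t/m$. Greedy may therefore select all the decoys and obtain $\rho(m)$, while $f(O)=1$.

*Case B: every strongly connected component that contains an edge is a cycle.*

By hypothesis, one such component $K_1$ reaches another, $K_2$. Fix a path of length $k\ge1$ from $K_1$ to $K_2$ whose interior avoids both. No edge enters $K_1$ from $K_2$ or from this interior, and no edge enters the interior from $K_2$. Any such edge would enlarge one of the two components.

Let $\pi\ge k+2$ be a common multiple of the two cycle lengths. We use $m$ initial layers followed by $m$ blocks of $\pi$ layers. Activate a first track that runs around $K_1$ through all layers, and a second track that runs around $K_2$ through all blocks.

Choose their phases so that, in every block, the fixed path leaves the first track at layer $1$ and reaches the second at layer $k+1$. Activate the interior of this path too. In layer $1$ of every block, give the two tracks slopes $\lambda_1$ and $\lambda_2$. Layer $\pi$ of block $t$ is the decoy $s_t$. There the second track receives an increment $A_t$ and a cap $c_t$.

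The initial layers are $o_1,\dots,o_m$, with increments scaled so that the first track enters the first block with value $Y_0=\omega$. The second track enters with $Z_0=0$. The values on the two tracks at the end of block $t$ satisfy

$$Y_t=\alpha Y_{t-1},\qquad Z_t=\min\big(\sigma Z_{t-1}+\beta Y_{t-1}+A_t\chi_{s_t},\ c_t\big).$$

The constants $\alpha,\sigma,\beta$ are positive and are the same for all blocks. Any additional edges between active nodes affect only $\beta$. Moreover, $\alpha$ is a fixed positive multiple of $\lambda_1$, and $\sigma$ is a fixed positive multiple of $\lambda_2$. We can therefore choose $\lambda_1,\lambda_2\ge1$ so that $\alpha=\theta\sigma$.

Set $A_t=\beta\alpha^{t-1}$ and $c_t=m\beta\sigma^{t-1}(1-\theta^t)$. The rescaled values $\zeta_t=Z_t/(m\beta\sigma^{t-1})$ then satisfy $\zeta_0=0$ and

$$\zeta_t=\min\Big(\zeta_{t-1}+\frac{\theta^{t-1}}m(\omega+\chi_{s_t}),\ 1-\theta^t\Big).$$

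The tracks end at different units, so we can choose the output weights to give

$$f(S)=\zeta_m+\theta^m\omega .$$

We have $f(O)=1$ and $f(\{s_1,\dots,s_t\})=1-\theta^t$. Now let $t<m$. Adding $s_j$ with $j>t$ to $\{s_1,\dots,s_t\}$ gains $\theta^{j-1}/m$. Adding an element of $O$ leaves $\zeta_t$ at its cap and exceeds none of the later caps, so it gains

$$\sum_{j=t+1}^m\frac{\theta^{j-1}}{m^2}+\frac{\theta^m}m=\frac{\theta^t}m .$$

Thus $s_{t+1}$ is a greedy choice. Greedy may again select all the decoys and obtain $\rho(m)$. ∎

### A.8 Proof of Corollary 1

If $W$ is monomial, apply Theorem 1 for $d=1$ and Theorem 2 for $d\ge2$.

Otherwise, take a nonzero term in the expansion of $\det W$. It gives vertex-disjoint cycles that cover all the units. Since $W$ is not monomial, the graph has an additional edge. This edge either joins two of these cycles, or has both ends on one of them and so lies on a new cycle that meets it. In both cases some walk meets two distinct cycles. Theorem 4 then gives $\gamma(W,m)=\rho(m)$, which tends to $1-1/e$. ∎
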